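# In an Expanding MDP, Every Policy Is a Warm Start for Every Other

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang used spectral expansion to bound the *discrepancy* between a true and a learned MDP. His bounds depend on the distance from the starting distribution to stationarity, which can be arbitrarily large once different policies have different stationary distributions. We ask whether this factor is needed when the agent starts from the distribution that produced its data, and show that it is not. If every deterministic policy has relaxation time at most $\tau$, then any stationary policy, started from the stationary distribution of any other, earns its equilibrium value up to $O(\tau\log\tau)$ times the largest reward. The bound involves no density ratio, no reversibility and no dependence on the number of states, and the logarithm is necessary. We deduce that randomized policies have relaxation time $O(\tau\log\tau)$, which gives a sparse-reward discrepancy bound for all stationary policies. By contrast, randomization can reduce a spectral gap $\delta$ to order $\delta^{3/2}$, and this exponent is sharp.

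## 1 Introduction

**Spectral Bounds on the Discrepancy** In model-based offline reinforcement learning, a policy is chosen in a learned model and deployed in the real environment. Wang [Wan20] observed that the usual bound on the resulting error is weak because it allows two trajectories to separate forever. He proposed ruling this out with spectral expansion. His bounds depend on $\|r^\perp\|_2$ and $\|x^\perp\|_2$, the parts of the reward and of the starting distribution perpendicular to stationarity.

**The Starting Distribution** The theorems of [Wan20] concern symmetric chains, but an MDP whose actions matter cannot be symmetric under every policy. Indeed, if two irreducible policies differ at one state and share a stationary distribution, their transitions at that state agree. Each policy must therefore be measured against its own stationary distribution, and $\|x^\perp\|_2$ becomes a density ratio.

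In offline RL, a natural choice of $x$ is the stationary distribution of the policy that collected the data. This leads to our question: *in an expanding MDP, how long does one policy take to recover from the equilibrium of another?*

There are three reasons to expect no good answer.

- Expansion of just those two policies is not enough. On a long path, drifting left and drifting right both have a constant spectral gap, yet switching takes time proportional to the length.
- Expansion does not bound worst-case mixing times, which are logarithmic in the size of a bounded-degree expander.
- Expansion does not bound density ratios. Let state 1 move to state 2 with probability $1/2$ or $\varepsilon$, depending on the action, and let state 2 return with probability $1/2$. Both policies expand, but their density ratio is of order $1/\varepsilon$.

Nevertheless, expansion of all deterministic policies suffices. Our contributions are:

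- A recovery time of $O(\tau\log\tau)$ between any two stationary policies, with a matching example (Theorem 5.4 and Section 6.3.1).
- The same bound on the relaxation time of every randomized policy, and from it a discrepancy bound without symmetry, shared stationary distributions or $\|x^\perp\|_2$ (Section 6.1).
- The sharp exponent $3/2$ for the spectral gap of randomized policies (Theorem 6.2 and Section 6.3.2).

## 2 Preliminaries

The state space $\mathcal S$ and the action space are finite, and $|r(s,a)|\le R_{\max}$. Transition matrices act on functions: $P_af(s)=\sum_{s'}p(s'|s,a)f(s')$. Policies are stationary. We write $\pi$ for a general policy and $\sigma$ for a deterministic one.

A policy has transition matrix $P_\pi$, stationary distribution $\mu_\pi$, expected reward $r_\pi(s)$ and average reward $J(\pi)=\mu_\pi(r_\pi)$. Its value function is $V_\pi=\sum_{n\ge0}\gamma^nP_\pi^nr_\pi$, and its value from a distribution $x$ is $\eta_x[\pi]=x(V_\pi)$. Hats denote the learned MDP. The letter $C$ denotes absolute constants, and logarithms are in base two.

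Let $P$ be irreducible with stationary distribution $\mu$, and let $(X,Y)$ be one stationary step. Put $f^\perp=f-\mu(f)$, $\|f\|_\mu^2=\mu(f^2)$ and
$$\mathcal E(f)=\langle f,(I-P)f\rangle_\mu=\tfrac12\,\mathbb E\,(f(X)-f(Y))^2 .$$
The *expansion* $\omega(P)$, the *spectral gap* $\lambda(P)$ and the *relaxation time* $\tau(P)$ are the best constants in
$$\|Pf^\perp\|_\mu\le\omega\|f^\perp\|_\mu,\qquad \lambda\|f^\perp\|_\mu^2\le\mathcal E(f),\qquad \|f^\perp\|_\mu\le\tau\|(I-P)f\|_\mu .$$
The first is the parameter of [Wan20], and the last is Chatterjee's [Cha23]. Cauchy–Schwarz gives $\tau\le1/\lambda\le1/(1-\omega)$, so a bound on $\tau$ is the weakest of the three assumptions.

For $\tau\ge1$, an MDP is **$\tau$-expanding** if every deterministic $P_\sigma$ is irreducible with $\tau(P_\sigma)\le\tau$. We assume this from Section 4 on, and write
$$\tau_*=\tau\log(2\tau),\qquad \mathcal M=\{\mu_\pi:\pi\text{ a policy}\}.$$

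We use two standard facts.

1. When all deterministic policies are irreducible, the occupancies $\mu_\pi(s)\pi(a|s)$ form the convex hull of the deterministic occupancies [Put94, §8.8]. A linear inequality in the occupancy therefore extends from deterministic policies to all policies.
2. If $\Pr(X\in B,Y\notin B)\ge\Phi\min(\mu(B),\mu(B^c))$ for all $B$, then $\lambda(P)\ge\Phi^2/2$. This is Cheeger's inequality [LP17, Ch. 13] for $(P+P^*)/2$.

## 3 Prior Work

Suppose that the learned transitions are within $\alpha$ of the true ones in total variation. The simulation lemma [KS02, KRNJ20] bounds the discrepancy by $2\gamma\alpha R_{\max}/(1-\gamma)^2$, which is informative only for $\alpha\lesssim1-\gamma$. The spectral alternative that we start from is the following, in Euclidean norms.

**Theorem 3.1** ([Wan20, Corollary 5.1.1])**.** *If the true and learned state-action transition matrices are symmetric, share a stationary distribution and have expansion at most $\omega$, then*
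$$|\eta_x[\pi]-\hat\eta_x[\pi]|\le\frac{2\gamma\omega\|r^\perp\|_2\|x^\perp\|_2}{1-\gamma\omega}.$$

The established way to remove the dependence on $x$ uses worst-case mixing times. These control the span of value functions [WWY22] and the sensitivity of stationary distributions [Mit05]. Zurek and Chen, using the value polytope of [DTL+19], transfer span bounds to randomized policies. Let $D_\pi f$ be the mean-zero solution of $(I-P_\pi)g=f^\perp$.

**Theorem 3.2** ([ZC26, Lemma A.1])**.** *In a finite unichain MDP, $\operatorname{span}(D_\pi f)\le\max_\sigma\operatorname{span}(D_\sigma f)$.*

Together these give a recovery time of $O(\log(1/\mu_{\min})/(1-\omega))$, where $\mu_{\min}$ is the smallest stationary probability. This is the best earlier bound we know of for our question. We replace $\log(1/\mu_{\min})$ by $\log(2/(1-\omega))$. A span bound cannot do this, because expansion does not bound the span.

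For single chains, Hermon [Her23] relates relaxation times to hitting times from stationarity. Gaitonde and Mossel [GM25] recover the stationary distribution of a corrupted expander with dimension-free error, given a restart distribution of controlled density. Our auxiliary Lemma 5.1 uses their averaged notion of error.

## 4 A spectral formulation of divergence

Suppose that one policy can remain for a long time in a set, and another in its complement. Splicing them gives a policy whose trajectories diverge. In this section we turn the absence of such a policy into a concentration inequality.

For $H>0$, let $G_H=(I+H(I-P))^{-1}$. This is $P$ run for a geometric number of steps with mean $H$. It preserves $\mu$ and satisfies $I-G_H=HG_H(I-P)$. Since $\mathcal E\ge0$, we have $\|g+H(I-P)g\|_\mu\ge H\|(I-P)g\|_\mu$. Hence
$$\tau(P)\le\tau\quad\Longrightarrow\quad\omega(G_{2\tau})\le\tfrac12. \tag{1}$$

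Define the *drift* of a function by
$$N(f)=\mu\big((Pf-f)_+\big)=\mu\big((f-Pf)_+\big).$$
At a state where $f\le g$, we have $P(f\wedge g)-f\wedge g\le Pf-f$. Thus $N(f\wedge g)\le N(f)+N(g)$, and likewise for maxima. In particular, truncation at constants does not increase $N$. If $0\le f\le1$, then $0\le G_{2\tau}^*f\le1$, and (1) gives
$$\|f^\perp\|_\mu^2\le2\langle f,(I-G_{2\tau})f\rangle_\mu=4\tau\langle G_{2\tau}^*f,(I-P)f\rangle_\mu\le4\tau N(f). \tag{2}$$

Call $B\subseteq\mathcal S$ **leaky** if, for every deterministic $\sigma$, the restriction of $P_\sigma$ to $B$ has spectral radius less than $1-1/(8\tau)$. The empty set counts as leaky. Subsets of leaky sets are leaky, and $\mathcal S$ is not leaky.

**Lemma 4.1.** *For every $B$, at least one of $B$ and $B^c$ is leaky. Consequently every function $f$ has a* center: *a number $c$ for which $\{f>c\}$ and $\{f<c\}$ are both leaky.*

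*Proof.* Suppose that neither set is leaky. Use a witness for $B$ on $B$ and a witness for $B^c$ on $B^c$. The resulting deterministic chain $P$ has spectral radius at least $1-1/(8\tau)$ on both sets.

One of the sets has stationary mass at most $1/2$. Let $v\ge0$ be its Perron vector, extended by zero. Then $Pv\ge(1-1/(8\tau))v$ everywhere, so $G_{2\tau}v\ge\frac45v$. But $\mu(v)^2\le\frac12\|v\|_\mu^2$, so (1) gives
$$\langle v,G_{2\tau}v\rangle_\mu\le\mu(v)^2+\tfrac12\|v^\perp\|_\mu^2\le\tfrac34\|v\|_\mu^2,$$
a contradiction.

For the center, take the least value $c$ of $f$ for which $\{f>c\}$ is leaky. Then $\{f\ge c\}$ is not leaky, so its complement is. □

The center does not depend on a policy. The next lemma says that any deterministic policy under which $f$ has small drift concentrates near it. Put $\ell=68\tau$.

**Lemma 4.2.** *Fix a deterministic policy. If $u:\mathcal S\to[0,1]$ vanishes outside a leaky set, then $\mu(u^2)\le\ell N(u)$. Hence, for $y>0$,*
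$$\begin{aligned}\{f>c\}\text{ leaky}&\implies\mu(f\ge c+y)\le\ell N(f)/y,\\ \{f<c\}\text{ leaky}&\implies\mu(f\le c-y)\le\ell N(f)/y.\end{aligned} \tag{3}$$

*Proof.* Let $B$ be the leaky set, $P_B$ the restriction of $P$, and $\theta=1/(8\tau)$. The function $w=\sum_{n\ge0}(1-\theta)^{-n}P_B^n\mathbf 1$, extended by zero, is positive on $B$ and satisfies $Pw\le(1-\theta)w$ there. We may assume $m=\mu(u)>0$. Rescale $w$ so that $g=u\wedge w$ has mean $m/2$.

On $D=\{w<u\}$ we have $Pg-g\le-\theta g$. Elsewhere $Pg-g\le Pu-u$. Therefore
$$\theta\,\mu(g1_D)\le N(g)\le N(u).$$
By (2), both $g$ and $u$ have variance at most $4\tau N(u)$. Since $g(u-g)\le g1_D$,
$$\frac{m^2}4=\mu(g)\mu(u-g)=\mu\big(g(u-g)\big)-\operatorname{Cov}(g,u)+\operatorname{Var}(g)\le16\tau N(u).$$
Thus $\mu(u^2)=m^2+\operatorname{Var}(u)\le68\tau N(u)$. For (3), take $u=1\wedge\big((\pm(f-c))_+/y\big)$. □

## 5 Analysis with Optimal Stopping

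### 5.1 Motivation

We want to show that $V_\pi$ is near its center under the stationary distribution of every other policy. Lemma 4.2 does not apply directly, since $V_\pi$ has small drift under $\pi$ but may have enormous drift under another policy.

We will instead dominate it by values of optimal stopping problems, whose drift is controlled under all actions at once. The first such function has drift $O(\tau)$. Each later one halves the drift at an additive cost of $O(\tau)$, which is where the logarithm comes from.

### 5.2 Analysis

We first compare two chains that both expand.

**Lemma 5.1.** *Let $P,Q$ be irreducible, with stationary distributions $\mu,\nu$ and relaxation times at most $\tau$. Suppose that $\sum_s\mu(s)D_{TV}(P(s,\cdot),Q(s,\cdot))\le\alpha$. Then every $f$ with $\mu(f)=0$ satisfies*
$$|\nu(f)|\le\sqrt{32\alpha\tau}\,\|f\|_\mu+16\alpha\tau\|f\|_\infty .$$

*Proof.* Let $G,G'$ be the kernels $G_{2\tau}$ of $P,Q$. By telescoping, the rows of $P^n$ and $Q^n$ are at $\mu$-average distance at most $n\alpha$. Those of $G$ and $G'$ are therefore at average distance at most $2\tau\alpha$.

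Put $g=\kappa\nu/(\mu+\kappa\nu)$, with $\kappa>0$ chosen so that $\mu(g)=1/2$. Pointwise, $\kappa\nu(1-g)=\mu g$. Using this identity and (1),
$$\begin{aligned}\tfrac14(1-1/\kappa)&=\operatorname{Var}_\mu(g)+\kappa\operatorname{Var}_\nu(1-g)\\&\le2\langle g,(I-G)g\rangle_\mu+2\kappa\langle1-g,(I-G')(1-g)\rangle_\nu\\&=2\langle g,(G'-G)g\rangle_\mu\le4\alpha\tau .\end{aligned}$$
So $0\le1-1/\kappa\le16\alpha\tau$.

Let $\rho=\mu+\kappa\nu$. Then $\kappa\nu-\mu=(2g-1)\rho$ and $\rho((2g-1)^2)=\kappa-1$. Hence, for every $\phi$,
$$|\kappa\nu(\phi)-\mu(\phi)|\le\sqrt{\kappa-1}\,\|\phi\|_\rho .$$
Taking $\phi=f^2$ gives $\|f\|_\rho^2\le2\|f\|_\mu^2+\sqrt{\kappa-1}\,\|f\|_\infty\|f\|_\rho$. It follows that $\|f\|_\rho\le\sqrt2\|f\|_\mu+\sqrt{\kappa-1}\,\|f\|_\infty$. Now take $\phi=f$ and divide by $\kappa$. □

Our main estimate concerns any function that the agent can keep from falling quickly.

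**Theorem 5.2.** *Suppose that $\max_aP_ah\ge h-1$ at every state, and that $\{h>0\}$ is leaky. Then for all $x\in\mathcal M$ and integers $j\ge0$,*
$$x\big(h>C\tau_*+Cj\tau\big)\le2^{-j}\,x(h>0).$$

*Proof.* The claim is linear in $x$, so assume $x=\mu_{\sigma_0}$ with $\sigma_0$ deterministic. Call every action *allowed* on $\{h>0\}$, and only the action of $\sigma_0$ allowed elsewhere. For $y\ge0$, let $b(y)$ be the maximum of $\mu_\sigma(h>y)$ over allowed deterministic policies. Maxima over actions below run over allowed actions.

**Lemma 5.3.** *Let $\varphi$ and $v\ge0$ satisfy $v\le(\varphi+\max_aP_av)_+$. There are a function $V\ge v$ and an allowed deterministic $\sigma$ such that*

1. *$P_aV-V\le(-\varphi)_+$ for all allowed actions;*
2. *$V-P_\sigma V\le\varphi1_{V>0}$, and hence $\mu_\sigma(\varphi1_{V>0})\ge0$.*

*Proof.* Let $M=\max v$. The map $f\mapsto M\wedge(\varphi+\max_aP_af)_+$ is monotone and continuous, so its iterates from $v$ increase to a fixed point $V$. Where $V=M$ we have $P_aV\le V$, and elsewhere $V\ge\varphi+P_aV$. This proves the first part.

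Let $\sigma$ maximize $P_aV$. Where $V>0$ we have $V\le\varphi+P_\sigma V$, and elsewhere $V\le P_\sigma V$. This proves the second. □

**Step 1: $b(0)\le23\tau\,x(h>0)$.** Apply Lemma 5.1 to $\sigma_0$ and any allowed $\sigma$, with $\alpha=x(h>0)$ and $f=1_{h>0}-\alpha$. This gives $b(0)\le(1+\sqrt{32\tau}+16\tau)\alpha$.

**Step 2: $b(y_1)\le1/4$ for some $y_1\le C\tau_*$.** Put $\Delta=16\ell$. Say that a function $U\ge0$ *certifies* $(y,\beta)$ if

- $U\ge2\Delta$ on $\{h>y+2\Delta\}$,
- $P_aU-U\le\beta1_{h\le y}$ for all allowed actions, and
- $\{U>\Delta\}$ is leaky.

The function $2\Delta1_{h>0}$ certifies $(0,2\Delta)$.

Suppose that $U$ certifies $(y,\beta)$ with $\beta\ge8$, and put $y'=y+2\Delta$. Apply Lemma 5.3 with
$$\varphi=1-\tfrac\beta2\,1_{h\le y'},\qquad v=(h-y')_+ .$$
Its hypothesis holds because all actions are allowed where $v>0$. We claim that the resulting $V$ certifies $(y',\beta/2)$. The first two conditions are immediate.

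If the third fails, then $\{V<\Delta\}$ is leaky by Lemma 4.1. Work under the policy $\sigma$ of Lemma 5.3. Its second part gives $N(V)\le1$ and, together with (3),
$$\mu(h\le y',\,V>0)\le2/\beta,\qquad \mu(V\le\Delta/2)\le2\ell/\Delta .$$

Let $f=U\wedge4V$. Where $4V\le U$, we have $Pf-f\le4(PV-V)$. At all other states $V>0$ and $Pf-f\le\beta1_{h\le y}$. Hence $N(f)\le4+2=6$. Since $\{f>\Delta\}$ is leaky, (3) gives
$$\mu(f\ge2\Delta)\le6\ell/\Delta .$$
These three events cover $\mathcal S$, because $V>\Delta/2$ and $h>y'$ imply $f\ge2\Delta$. Their total mass is at most $2/\beta+8\ell/\Delta\le3/4$. This contradiction proves the claim.

After at least one and at most $\log(2\Delta)$ rounds, we reach a pair $(y,\beta)$ with $\beta<8$ and $y\le2\Delta\log(2\Delta)$. Its certificate satisfies $U\ge h-y$. Under every allowed deterministic policy $N(U)\le8$, so (3) gives $\mu(U\ge3\Delta)\le1/4$. Take $y_1=y+3\Delta$.

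**Step 3: if $b(y)\le1/4$, then $b(y+12\ell)\le b(y)/2$.** Write $b=b(y)$, which we may assume is positive. Apply Lemma 5.3 with
$$\varphi=1_{h>y}-2b,\qquad v=\tfrac12(h-y)_+ ,$$
noting that $\varphi\ge1/2$ where $v>0$. Under every allowed policy, $N(V)\le2b$. Under the policy $\sigma$ of the lemma,
$$2b\,\mu_\sigma(V>0)\le\mu_\sigma(h>y)\le b,$$
so $\mu_\sigma(V=0)\ge1/2$.

If $\{V<2\ell\}$ were leaky, (3) would give $\mu_\sigma(V=0)\le b\le1/4$. Hence $\{V>2\ell\}$ is leaky. Now (3) gives $\mu(V\ge6\ell)\le b/2$ under every allowed deterministic policy, and $h>y+12\ell$ implies $V\ge6\ell$.

To conclude, the three steps give
$$x(h>y_1+12\ell k)\le2^{-k}b(y_1)\le2^{-k}\cdot23\tau\,x(h>0).$$
Take $k=j+\lceil\log(23\tau)\rceil$. □

We can now answer our question.

**Theorem 5.4.** *In a $\tau$-expanding MDP, let $\pi$ be any policy and let $x\in\mathcal M$. If $\|(I-P_\pi)V\|_\infty\le1$, then*
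$$\|V-\mu_\pi(V)\|_x\le C\tau_* . \tag{4}$$
*In particular, for every discount factor $\gamma<1$,*
$$\left|\eta_x[\pi]-\frac{J(\pi)}{1-\gamma}\right|\le\left\|V_\pi-\frac{J(\pi)}{1-\gamma}\right\|_x\le CR_{\max}\,\tau\log(2\tau).$$

*Proof.* Let $c$ be a center of $V$. Both functions $h=\pm(V-c)$ satisfy $\max_aP_ah\ge P_\pi h\ge h-1$. Integrating the tails in Theorem 5.2 gives $\|V-c\|_x\le C\tau_*$ for all $x\in\mathcal M$. The choice $x=\mu_\pi$ shows that $|\mu_\pi(V)-c|\le C\tau_*$, and (4) follows.

Finally, $(I-P_\pi)V_\pi=r_\pi-(1-\gamma)P_\pi V_\pi$ is bounded by $2R_{\max}$, and $\mu_\pi(V_\pi)=J(\pi)/(1-\gamma)$. □

Under a bound on $\omega$, the state distribution itself converges this quickly.

**Corollary 5.4.1.** *Suppose that $\omega(P_\sigma)\le1-1/\tau$ for all deterministic $\sigma$. Then $D_{TV}(xP_\sigma^n,\mu_\sigma)\le1/4$ for all $x\in\mathcal M$, all $\sigma$ and all $n\ge C\tau_*$.*

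*Proof.* Drop the subscript $\sigma$, and let $\bar x=\frac1H\sum_{n<H}xP^n$. Apply (4) to $\sum_{n<H}P^n1_B$ for each set $B$. For a suitable integer $H\le C\tau_*$, this gives $D_{TV}(\bar x,\mu)\le1/16$.

The set $D=\{\bar x>2\mu\}$ then has $\bar x(D)\le1/8$, so $xP^n(D)\le1/8$ for some $n<H$. Conditioning $xP^n$ on $D^c$ moves it by at most $1/8$ and leaves a density of at most $3H$ with respect to $\mu$. After $k$ further steps, the conditioned law is within $\frac12(1-1/\tau)^k\sqrt{3H}$ of $\mu$. This is at most $1/8$ once $k\ge C\tau_*$. □

## 6 Randomized Policies and Sparse Rewards

### 6.1 Back to the discrepancy

The discrepancy is a maximum over all policies, while our hypothesis covers only deterministic ones. Theorem 5.2 closes this gap.

**Theorem 6.1.** *In a $\tau$-expanding MDP, every policy satisfies $\tau(P_\pi)\le C\tau_*$.*

*Proof.* Write $P=P_\pi$, $\mu=\mu_\pi$ and $G=G_H$, where $H$ is a large constant multiple of $\tau_*$. For a set $B$, put $u=G1_B$. Then $(I-P)u=(1_B-u)/H$ is bounded by $1/H$.

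The stationary flow of $G$ out of $B$ is $\langle1_B,1-u\rangle_\mu$, and it equals the flow out of $B^c$. By Lemma 4.1 we may therefore assume, after complementing $B$, that $\{u>1/2\}$ is leaky. Theorem 5.2 with $h=H(u-1/2)$ and $j=2$, followed by Markov's inequality, gives
$$\mu(u>3/4)\le\tfrac14\mu(u>1/2)\le\tfrac12\mu(B).$$
So the flow is at least $\mu(B)/8$, and Cheeger's inequality gives $\lambda(G)\ge1/128$. Since $G$ is a contraction,
$$\|f^\perp\|_\mu\le128\|(I-G)f\|_\mu\le128H\|(I-P)f\|_\mu .\qquad□$$

**Corollary 6.1.1.** *Let the true and learned MDPs both be $\tau$-expanding, with the same rewards and with $D_{TV}(p(\cdot|s,a),\hat p(\cdot|s,a))\le\alpha$ for all $(s,a)$. Let $x$ be the true stationary distribution of any behavior policy. Then every policy $\pi$ satisfies*
$$|\eta_x[\pi]-\hat\eta_x[\pi]|\le C\,\frac{\sqrt{\alpha\tau_*}\,\|r_\pi^\perp\|_{\mu_\pi}+\alpha\tau_*R_{\max}}{1-\gamma}+C\tau_*R_{\max}.$$

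*Proof.* We may assume $\alpha\tau_*\le1$, as the bound is otherwise trivial. By Theorem 6.1, Lemma 5.1 applies to the true and learned chains of any policy, with $C\tau_*$ in place of $\tau$. Let $\hat x$ be the learned stationary distribution of the behavior policy. Write the difference as
$$\Big(\eta_x[\pi]-\frac{J(\pi)}{1-\gamma}\Big)+\frac{J(\pi)-\hat J(\pi)}{1-\gamma}+\Big(\frac{\hat J(\pi)}{1-\gamma}-\hat x(\hat V_\pi)\Big)+(\hat x-x)(\hat V_\pi).$$
Theorem 5.4 bounds the first and third terms. Lemma 5.1 with $f=r_\pi^\perp$ bounds the second.

For the fourth, apply Lemma 5.1 to the behavior policy with $\mu=\hat x$ and $f=\hat V_\pi-\hat x(\hat V_\pi)$. Here $\|f\|_{\hat x}\le CR_{\max}\tau_*$ by Theorem 5.4, and $\|f\|_\infty\le2R_{\max}/(1-\gamma)$. □

The bound is informative once $\alpha$ and $1-\gamma$ are both small compared with $1/\tau_*$, however they compare with each other. Sparsity enters as it does in [Wan20]. If the rewarded states have stationary mass $q$, then $\|r_\pi^\perp\|_{\mu_\pi}\le R_{\max}\sqrt q$.

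### 6.2 The spectral gap

The spectral gap also passes to randomized policies, but at a polynomial cost.

**Theorem 6.2.** *If every deterministic policy is irreducible with $\lambda(P_\sigma)\ge\delta$, where $0<\delta\le1$, then every policy has $\lambda(P_\pi)\ge\delta^{3/2}/800$.*

*Proof.* The MDP is $(1/\delta)$-expanding, so take $\ell=68/\delta$. We claim that every $u\ge0$ vanishing outside a leaky set satisfies
$$\mu(u^2)\le800\,\delta^{-3/2}\,\mathcal E(u) \tag{5}$$
under every policy. Both sides are linear in the occupancy, so fix a deterministic policy.

We may assume $m=\mu(u)>0$. By Chebyshev's inequality,
$$q:=\mu(u\le m/2)\le\frac{4\mathcal E(u)}{\delta m^2}.$$
If $q>1/2$, then $m^2\le8\mathcal E(u)/\delta$. Otherwise, for $0\le y\le m/2$, the set $\{u>y\}$ is leaky and has mass at least $1/2$. Lemma 4.2, applied to its indicator, gives $\Pr(u(X)>y\ge u(Y))\ge1/(2\ell)$. Integrating over $y$,
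$$\frac m{4\ell}\le\mathbb E\big[(u(X)-u(Y))_+1_{u(Y)\le m/2}\big]\le\sqrt{2\mathcal E(u)q}\le\frac{\sqrt8\,\mathcal E(u)}{m\sqrt\delta}.$$
In both cases $m^2\le770\,\delta^{-3/2}\mathcal E(u)$. Adding $\operatorname{Var}(u)\le\mathcal E(u)/\delta$ proves (5).

Now let $f$ have center $c$, and apply (5) to $(f-c)_+$ and $(c-f)_+$. Their second moments sum to at least $\|f^\perp\|_\mu^2$, and their energies sum to at most $\mathcal E(f)$. □

### 6.3 Two examples

#### 6.3.1 The logarithm in Theorem 5.4 is necessary

Let $K\ge2$ and $t=2^K$. The states are $0,\dots,K$, and any probability not assigned below is spent staying put.

- State $0$ moves to each $k\ge1$ with probability $2^{-k-1}$.
- At $k\ge1$, the *slow* action moves to $k-1$ with probability $1/t$.
- At $1\le k<K$, the *fast* action moves to $0$ with probability $1/2$. At $K$ it equals the slow action.

Fix a deterministic policy, and scale its stationary measure $m$ so that $m(0)=1$. The flow through $k\ge1$ is at most $2^{-k}$, so $m(k)\le2tP(0,k)$. Thus
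$$\sum_km(k)(f(k)-f(0))^2\le2t\sum_km(0)P(0,k)(f(k)-f(0))^2,$$
which gives $\lambda\ge1/(4t)$. The MDP is therefore $4t$-expanding. Every holding probability is at least $1/2$, so $\omega^2\le1-\lambda$ and we even have $\omega\le1-1/(8t)$.

Let $x$ be the stationary distribution of the all-fast policy. There $m(K)=1/2$ and states $1,\dots,K-1$ have total mass at most $1$, so $x(K)\ge1/5$.

Let $\pi$ be the all-slow policy. Put $h(k)=tk$ for $k\ge1$, and choose $h(0)$ so that $P_\pi h(0)=h(0)$. Then $t\le h(0)\le2t$. The reward $r=(I-P_\pi)h$ satisfies $|r|\le1$ and $J(\pi)=0$. Since $\mu_\pi(k+1)\le\mu_\pi(k)/2$ for $k\ge1$, we have $\mu_\pi(h)\le2t$. Hence
$$\lim_{\gamma\to1}\eta_x[\pi]=x(h)-\mu_\pi(h)\ge\tfrac15\,t\log t-2t .$$

#### 6.3.2 The exponent in Theorem 6.2 is sharp

Let $L\ge4$. Take a junction $z$ and two hubs $o_0,o_1$. Loop $i$ consists of a directed path of $L$ edges from $z$ to $o_i$ and another from $o_i$ back to $z$. The four paths have disjoint interiors.

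Interior states always move forward. A hub moves forward with probability $L^{-2}$ and otherwise stays. The only choice is at $z$, where action $i$

- enters loop $i$ with probability $1-2/L$,
- enters the other loop with probability $1/L$, and
- jumps directly to the other hub with probability $1/L$.

Scale stationary measures so that $m(z)=1$, and let $Z$ be the total mass. By symmetry it suffices to consider action $0$. Each edge of loop $0$ carries flow at least $1/2$. Each edge of loop $1$, and the jump, carries at least $1/L$.

We use the path method of [DS91]. If $\rho(s)$ is the sum of the reciprocal flows along an undirected path from $s$ to $o_0$, then Cauchy–Schwarz gives $(f(s)-f(o_0))^2\le2Z\mathcal E(f)\rho(s)$. The paths can be chosen as follows.

| States | Total mass at most | $\rho$ at most |
|---|---|---|
| loop $0$ without $o_0$ | $2L$ | $2L$ |
| $o_1$, routed through the jump | $2L$ | $3L$ |
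| interior states of loop $1$ | $3$ | $2L^2$ |

So $\sum_sm(s)\rho(s)\le16L^2$, and both deterministic policies have $\lambda\ge\delta:=1/(32L^2)$.

Now choose the action by a fair coin. Each hub has mass $L^2/2$, each path edge carries flow at most $1/2$, and the jumps carry $1/L$ in total. Let $f$ equal $0$ at $z$ and $(-1)^i$ at $o_i$, and let it be linear along the paths. Then $f$ has mean zero, $Z\operatorname{Var}(f)\ge L^2$ and $2Z\mathcal E(f)\le3/L$. Hence $\lambda\le3/(2L^3)=O(\delta^{3/2})$.

## 7 Conclusion

We have shown that in a $\tau$-expanding MDP the worst-case cost of switching between policies is of order $R_{\max}\tau\log\tau$, regardless of the size of the MDP or the density ratio between the policies. Randomization changes the relaxation time by at most a logarithmic factor, although it can change the spectral gap polynomially. These facts extend the sparse-reward analysis of [Wan20] to all stationary policies of MDPs whose actions matter.

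## 8 Outlook

Expansion of every deterministic policy is a strong hypothesis. It fails for tasks with absorbing failure states, and our constants are too large for numerical use. The proofs do identify what the hypothesis provides: splicing two policies cannot create two separate traps. For a given behavior and target policy, all actions that neither uses may be deleted, so only splices of those two need to expand.

## 9 Future Work and Questions

1. We have shown that the logarithm is necessary in Theorem 5.4, but not in Theorem 6.1. Is $\tau(P_\pi)=O(\tau)$?
2. Corollary 6.1.1 is not claimed to be sharp, and its last term does not vanish with $\alpha$. What is the best bound for small $\alpha$?
3. Can a time-varying policy, started in $\mathcal M$, steer the system to a distribution from which recovery takes much longer than $\tau\log\tau$?
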